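# Bracketing by Descent Steps: Logarithmic Complexity in the Plane, Square-Root Complexity in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $f:\mathbb R^n\to\mathbb R$ be smooth and strongly convex, with condition number $\kappa$. The Newton Bracketing (NB) method moves along the negative gradient and never accepts an increase of $f$. We study all deterministic methods with these two properties. A method may inspect $f$ and $\nabla f$ on the whole search ray before each step, and only steps are counted. To halve the optimality gap, $O(\log\kappa)$ steps suffice if $n=2$. If $n\ge3$, every such method needs $\Omega(\sqrt\kappa)$ steps in the worst case. For $n=3$ this bound is attained up to a power of $\log\kappa$. Both upper bounds come with valid brackets for the optimal value.

**Key words:** Newton Bracketing method, steepest descent, line search, complexity in fixed dimension.

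**AMS 2020 Subject Classification:** 90C25, 90C60, 65K05, 52A41

## Introduction

Let $f:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex with an $N$-Lipschitz gradient, and put $\kappa:=N/\mu$. The **NB method** of Levin and Ben-Israel [9] maintains a point $x$ and a **bracket** $[L,U]$, with $U=f(x)$, that is meant to contain the optimal value $f_{\min}$. It selects a target $M:=\alpha U+(1-\alpha)L$ and tries the point

$$x_+:=x-h\nabla f(x),\qquad h=\frac{U-M}{\|\nabla f(x)\|^2}.\tag{1}$$

If $f$ decreases, the step is kept (Case 1). Otherwise it is discarded and $L$ is raised to $M$ (Case 2).

Ben-Israel and Levin [2] showed that a suitable $\alpha$ gives a guaranteed reduction of $\Delta:=U-L$ in one iteration. For $n>1$, however, the update in Case 2 is valid only under additional conditions. A valid bracket satisfies $\Delta\ge f(x)-f_{\min}$, so it can shrink only as fast as the accepted steps allow. We ask how fast this is for the best choice of steps.

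**Definition.** A **descent rule** is a deterministic method that knows $\mu$ and $N$ and produces iterates

$$x_{k+1}=x_k-h_k\nabla f(x_k),\qquad h_k\ge0,\qquad f(x_{k+1})\le f(x_k).$$

The choice of $h_k$ may depend on the values of $f$ and $\nabla f$ on the entire **rays** $\{x_j-h\nabla f(x_j):h\ge0\}$, $j\le k$. Let $S_n(\kappa)$ be the least $k$ for which some descent rule guarantees, for all $f$ and $x_0$,

$$f(x_k)-f_{\min}\le\tfrac12\,(f(x_0)-f_{\min}).$$

The definition covers exact line search, the Armijo and Wolfe searches, and the NB method with any deterministic choice of $\alpha$ based on its evaluations. Conversely, every step $h>0$ has the form (1) for some target $M<U$, possibly below $L$.

Clearly $S_1(\kappa)=1$. We prove that, for large $\kappa$ and absolute constants $c,C>0$,

$$S_2(\kappa)\le C\log\kappa,\qquad S_n(\kappa)\ge c\sqrt\kappa\quad(n\ge3),\qquad S_3(\kappa)\le\sqrt\kappa\,(\log\kappa)^C .\tag{2}$$

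Polynomial dependence on $\kappa$ thus becomes unavoidable exactly in dimension three, where the exponent is $\frac12$.

**Example 1.** Exact line search needs order $\kappa$ steps already on a quadratic in two variables, see [4]. The rules behind (2) instead choose a step for the direction of the gradient at its endpoint.

**Remark 1.** The classical lower bound of order $\sqrt\kappa$ requires a dimension that grows with $\kappa$ [11]. In fixed dimension the centroid method, which may query anywhere, needs only $O(\log\kappa)$ gradients [8], [12]. Among gradient methods, Yuan's descent rule terminates on quadratics in the plane [14].

In arbitrary dimension, the silver steps of Altschuler and Parrilo give the exponent $0.786\ldots$ in $\kappa$ [1], which is optimal for predetermined nonnegative steps [10]. See [15] for an anytime version and [5] for a small adaptive improvement. These schedules do not guarantee descent. The lower bounds of [10], [13] concern predetermined steps, and so do not apply to descent rules.

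**Remark 2.** The proofs borrow centroid cuts from [8], [12], the resisting oracle from [11], and properties of gradient flows from [3]. Alternating long steps with corrective ones is the principle of [1], and penalizing long steps by overshooting appears in [7], [13]. We also use Grünbaum's theorem [6]: a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume, and at least $4/9$ in the plane.

## Bracket reduction for $n=2$

We maintain a convex body $P\supseteq\{f\le f(x)\}$. Initially it is the disc with centre $x_0-\nabla f(x_0)/\mu$ and radius $\|\nabla f(x_0)\|/\mu$. With $U=f(x)$, the sublevel set contains a disc of radius $\sqrt{2(U-f_{\min})/N}$. A valid update of the lower bound is therefore

$$L_+:=\max\Big\{L,\ U-\frac{N}{2\pi}\operatorname{area}P\Big\}.\tag{3}$$

Let $Q$ be the body $P$ shrunk by the factor $\frac56$ about its centroid. Call a point $y$ **useful** if

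(a) $\langle\nabla f(y),z-y\rangle\ge0$ for some $z\in Q$, or

(b) the line $y+\mathbb R\nabla f(y)$ meets $Q$.

One round is as follows. The method stops if it meets a zero gradient.

> **1** While the segment from $x$ to the minimizer of $f$ on its ray has no useful point, move to that minimizer.
>
> **2** Move to a useful point of this segment. If (a) fails there, make one more exact line search.
>
> **3** Replace $P$ by $\{z\in P:\langle\nabla f(x),z-x\rangle\le0\}$, and update $L$ by (3).

**Theorem 1.** *Let $n=2$. Each round has at most four steps and multiplies the area of $P$ by at most $80/81$. After $j$ rounds the bracket is valid, and*

$$\Delta\le\kappa^2\,(80/81)^j\,(f(x_0)-f_{\min}).$$

**Proof.** After an exact line search, the tangent line is the line just searched. In both cases, therefore, the closed half-plane discarded in step 3 contains a point of $Q$. That point is the centroid of a translate of $\frac16P$ contained in $P$. The fraction of area removed is thus at least $\frac49\cdot\frac1{36}=\frac1{81}$.

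Suppose that three consecutive segments contain no useful point. At each of their points, $Q$ lies ahead of the tangent line and on one side of the gradient line, hence in a quadrant with apex at that point. By continuity the side is always the same. The search direction therefore turns by a right angle towards that side at the end of each segment. The four tangent lines at the endpoints enclose $Q$ in a rectangle whose sides have the lengths of the first two segments.

Let $D=\operatorname{diam}P$. Both ends of a segment are within $D/6$ of $Q$, and so of the quadrant at its midpoint. The segment therefore has length at most $2\sqrt2\,D/6$. Hence $\frac56D=\operatorname{diam}Q\le\frac46D$, a contradiction. Thus step 1 makes at most two moves.

The bound on $\Delta$ follows from (3) and $\|\nabla f(x_0)\|^2\le2N(f(x_0)-f_{\min})$. ∎

## A limit on bracket reduction for $n\ge3$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $n\ge3$, every sufficiently large $\kappa$ and every descent rule, there are $f$ and $x_0$ such that*

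$$f(x_k)-f_{\min}>\tfrac12\,(f(x_0)-f_{\min})\qquad\text{for all }k\le c\sqrt\kappa .$$

**Proof.** See Appendix A. ∎

The function slopes down a long circular tube with a stiff wall. A long descent step requires a gradient almost parallel to the axis, and this occurs only near one point of each cross-section. A ray reveals the position of that point only until the ray leaves the tube. An adversary uses the remaining freedom to keep the point away from every iterate.

In particular, no deterministic choice of $\alpha$ gives the NB method a valid bracket that shrinks at a rate independent of $\kappa$ in $\mathbb R^3$, however Case 2 is repaired.

## Bracket reduction for $n=3$

Strong convexity gives the valid update $L_+:=\max\{L,\ f(x)-\|\nabla f(x)\|^2/2\mu\}$. It is therefore enough to reduce the gradient.

**Theorem 3.** *Let $n=3$ and $\kappa\ge3$. There is a descent rule that, from any starting point, halves $\|\nabla f\|$ within $O(\sqrt\kappa\log^C\kappa)$ steps, where $C$ is an absolute constant. After $j$ repetitions the bracket is valid, and $\Delta\le\kappa\,4^{-j}(f(x_0)-f_{\min})$.*

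**Proof.** See Appendix B. ∎

To outline the rule, rescale so that $N=\|\nabla f(x_0)\|=1$, and put

$$K:=\log^4\kappa,\qquad\Lambda:=\lceil K^{21}\sqrt\kappa\,\rceil .$$

The **time** of an iterate is the sum of the preceding step lengths. Let $x(t)$ be the polygonal interpolation of the iterates, and $X_k:=x(k\Lambda)$. **Window** $k$ is the time interval $[k\Lambda,(k+1)\Lambda]$. A step that would overrun its window is shortened, which preserves descent by convexity.

> **1** Fill windows 0 and 1 with steps $h=1$.
>
> **2** At the start of window $k\ge2$, put $q:=(X_{k-1}-X_k)/\Lambda$. If $\|q\|\le\frac14$, take $\Lambda$ steps $h=1$ and **stop**.
>
> **3** For $\theta=\Lambda^{-1/2},2\Lambda^{-1/2},4\Lambda^{-1/2},\dots$ up to $K^{-20}$, run a **pass** with parameter $\theta$ until it is abandoned or the window ends.
>
> **4** Fill any remainder of the window with steps $h=1$. Go to **2**.

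A pass alternates long steps with searches for a point where the gradient is almost parallel to $q$. These searches are where the dimension enters. In $\mathbb R^3$, making the next ray meet a given line is a single equation, and the step length provides one unknown.

**Remark 3.** Theorems 1 and 3 count steps with exact information along each ray. We make no claim about the number of function evaluations. The exponent $C$ is large and has not been optimized. Theorem 2 does not cover randomized rules, and the order of $S_n$ for $n\ge4$ is not determined here.

## References

1. Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. J. ACM **72** (2025)
2. Ben-Israel, A., Levin, Y.: The Newton bracketing method for convex minimization: convergence analysis. In: Fixed-Point Algorithms for Inverse Problems in Science and Engineering, Chap. 4. Springer (2011)
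3. Brézis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland (1973)
4. de Klerk, E., Glineur, F., Taylor, A.B.: On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. arXiv:1606.09365
5. Divilkovskiy: Adaptive gradient descent breaks the silver rate. arXiv:2612.38130
6. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. **10**, 1257–1261 (1960)
7. Kornowski, G., Shamir, O.: Open problem: anytime convergence rate of gradient descent. COLT (2024)
8. Levin, A.Yu.: On an algorithm for the minimization of convex functions. Soviet Math. Dokl. **6**, 286–290 (1965)
9. Levin, Y., Ben-Israel, A.: The Newton bracketing method for convex minimization. Comput. Optim. Appl. **21**, 213–229 (2002)
10. Liu, K., Ye, Y.: Silver rate is (almost) optimal for gradient descent: the strongly convex case. arXiv:2609.26873
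11. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
12. Newman, D.J.: Location of the maximum on unimodal surfaces. J. ACM **12**, 395–398 (1965)
13. Tsai, C.-E., Fatkhullin, I., Zhang, L., He, N.: Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053
14. Yuan, Y.: A new stepsize for the steepest descent method. J. Comput. Math. **24**, 149–156 (2006)
15. Zhang, Z., Lee, J.D., Du, S.S., Chen, Y.: Anytime acceleration of gradient descent. arXiv:2411.17668

## Appendix A: Proof of Theorem 2

It suffices to treat $n=3$. Further coordinates can be given a quadratic term and started at zero.

### Part (a). The function

Fix a small absolute constant $\eta>0$, and put

$$\tau=\eta^{3/2},\qquad\beta=\eta^3,\qquad\delta=\eta^6,\qquad d=\eta^{14},\qquad a=1-\beta .$$

In this appendix, $O(\cdot)$ hides absolute constants and $o(\cdot)$ refers to $\eta\to0$. Write $x=(As,u)\in\mathbb R\times\mathbb C$, where $A$ is large, and call $s$ the **clock**.

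The adversary constructs a real function of $s$, the **command**, which will oscillate by $O(1)$ on intervals of length $\delta$. Let $\vartheta(s)$ be its average over $[s-\delta,s]$ against a fixed smooth nonnegative kernel. The **centre** is $c(s):=ae^{i\vartheta(s)}$. Its first two derivatives are bounded in terms of $\eta$.

Let $\chi$ be a smooth cutoff, equal to 1 on $[0,1+d]$ and to 0 on $[1+2d,\infty)$. Define

$$f=-A^2s+\frac B2s^2+\frac{A^2}2(s-S)_+^2+\frac12|u|^2-\chi(|u|)\langle c(s),u\rangle+\frac W2(|u|-1)_+^2,$$

where $W=24A^2/d^2$ and $S=dA^2/(2B)$.

For large $A$ the Hessian in $u$ is at least $I$, because the last term dominates wherever $\chi$ varies. Choose $B\ge1$, depending only on $\eta$, so that the Hessian in $(s,u)$ is at least $\frac12I$. We may then take $\mu=1/(2A^2)$ and $N=2W$. Thus $\kappa=96A^4/d^2$, which determines $A$.

We start at $(s,u)=(0,1)$ and show that each of the first $S/6$ steps advances the clock by at most 2. These steps then reduce $f$ by at most $A^2S/3+1$, whereas $f(x_0)-f_{\min}\ge0.9A^2S$. Since $S$ is a constant multiple of $\sqrt\kappa$, this proves the theorem.

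A step of length $h$ from a point with $0\le s\le S$ and $|u|\le1+d$ gives

$$s_+=s+(1+O(d))h,\qquad u_+=u+h\big(c(s)-(1+r)u\big),\qquad r:=W\frac{(|u|-1)_+}{|u|}.\tag{A1}$$

The **horizon** is the largest clock at which some ray revealed so far lies in $|u|\le1+2d$. The adversary changes the command only beyond the horizon. All its answers therefore agree with the final function.

### Part (b). The rays

An iterate is **inner** if $|u|<1$, and **outer** otherwise. A step ending at an outer iterate is a **crossing** if its segment meets the open unit disc. A **stay** is a maximal run of outer iterates joined by steps that are not crossings. We maintain the following by induction.

- **(H1)** $|u|\le1+d$.
- **(H2)** At inner iterates, $\langle u,c/a\rangle\le0.99$.
- **(H3)** At outer iterates, the angle between $u$ and $c$ is $\pi/2+O(\eta)$.

*Inner rays.* An inner ray passes through $c$ at $h=1$. Put $y=\beta/(1-\langle u,c/a\rangle)$, which is $O(\beta)$ by (H2). The ray reaches the annulus $1\le|u|\le1+2d$ at

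$$h=1+y+O(\beta^2),\qquad\text{at the angle}\quad\arg c-y\langle u,ic/a\rangle+O(\beta^2).\tag{A2}$$

*Outer rays.* Choose axes so that $u=\rho\ge1$ and $\arg c=\pi/2+e$. The ray is $X+iY$, where

$$X=\rho-h\big((1+r)\rho+a\sin e\big),\qquad Y=ha\cos e.\tag{A3}$$

It enters the open unit disc by $h=1/W$. All stays together therefore last at most $d^2$. During a stay $r$ decreases, while $u$ and $c$ change by $O(d)$. This has two consequences for a crossing from an outer iterate.

- **(R1)** If it lands with $X<0$, every ray of its stay leaves $|u|\le1+2d$ at most $O(d)$ after the landing. Indeed, the earlier rays have larger $r$, so at the same $h$ they have the same $Y$ and a smaller $X$, up to $O(d)$.
- **(R2)** If it lands with $X\ge0$, compare it with the ray from $u=1$ through $c$, which has $r=0$ and obeys (A2). Up to $O(d)$, the landing is no earlier than the exit of that ray, and its angle lies between that exit angle and $\pi/2$.

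*Proof of (H1).* By (A2) and (A3), each ray leaves $|u|\le1+d$ before the clock has advanced by 2. Let $\Omega=\frac W2(|u|-1)_+^2$. On this part of the ray, descent implies $\Omega_+\le\Omega+1.1A^2h+3$.

If $r\ge A^2$, then $h\le3/A^2$, and so $\Omega_+\le\Omega+7$. If $r<A^2$, then $\Omega\le A^2$, and so $\Omega_+\le4A^2$. There are fewer than $A^2$ steps, so $\Omega\le11A^2<Wd^2/2$ throughout. By convexity, no descent step reaches or passes the exit from $|u|\le1+d$. This proves (H1) and the bound on the clock.

### Part (c). The adversary

The run is divided into **epochs**, each beginning at an outer iterate. The **offset** of an angle, relative to an outer iterate $u$, is its signed deviation from the nearer perpendicular to the line $\mathbb Ru$.

Suppose that an epoch begins at clock $s_0$, and that the earlier rays have horizon $s_0+p$. We require:

> **(I)** $p\le\eta^2$. For $-\delta\le v\le p$, the offsets of the commands at $s_0+v$ differ from one another by $o(\eta)$, and satisfy $|\text{offset}|+2v\le\eta-4\delta$.

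This holds initially, with the command equal to $\pi/2$ for $s\le0$.

*Waiting phase.* The adversary resets the command beyond the horizon to offset zero. The phase lasts as long as the rays leave $|u|\le1+2d$ by clock $s_0+\tau$. Such rays are outer, and their crossings land with $X<0$. By (A3), the line $\mathbb Ru$ through the outer iterates turns by at most twice the elapsed clock.

A crossing that lands after $s_0+p+\delta$ begins a new epoch. Condition (I) then holds, since the offset is $O(\tau)$ and (R1) gives $p=O(d)$. Earlier crossings do not end the epoch.

By (I) and the bound on turning, the centre has offset in $[-\eta,\eta]$ relative to each outer iterate reached in this phase. This remains true, relative to that iterate, until the reset has taken full effect. In particular, (H3) holds.

*Turning phase.* This phase begins just before the adversary reveals a ray that leaves after $s_0+\tau$. Let $t$ be the clock measured from the current iterate. Choose axes, with a reflection if needed, in which the centre has angle $\pi/2+e$ with $|e|\le\eta$, as follows.

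- If the iterate is outer, put it on the positive real axis. Its clock is at most $s_0+2\eta^2$, so its ray has $r=O(1/\tau)$.
- If it is inner, it lies within $O(\tau)$ of the line through the first iterate of the epoch. Take that line as the real axis, oriented so that $e\ge0$.

Put $b=\eta/4$ if $e\ge-\eta/2$, and $b=\beta/4$ otherwise. Define a continuous decreasing function $\Phi$ by

$$\Phi(t)=\arccos(t\cos\eta)-\eta t\quad(0\le t\le1),\qquad\Phi(t+1)=\Phi(t)-\pi/2 .$$

Its speed lies between 1 and $O(1/\eta)$. Beyond clock $s_0+\tau$, the command is set to

$$\varphi(t)=\Phi(at)+b\min(2t,1)-2\min\big((at-1)_+,\tau\big).\tag{A4}$$

This creates a jump of $O(\tau)$. For $t\le2\tau$, the offset of the centre lies between $e$ and 0, up to $o(\eta)$.

The next crossing begins a new epoch. Resets are at least $\delta$ apart, so the command has the oscillation bound promised in Part (a). It remains to prove (H2), and (I) at this crossing.

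### Part (d). Proof of (H2)

Errors of size $O(\eta)$ are suppressed in this part. By (A3), the first inner iterate of the epoch has the form

$$u_1=(1-t_1)\cdot1+t_1\cdot i-\lambda,\qquad0\le t_1\le1,\quad\lambda\ge0,\tag{A5}$$

where $t_1$ is its clock.

Later inner iterates satisfy $u_+=(1-h)u+hc$ with $h\le1+O(\beta)$. Replacing an $h>1$ by 1 causes an error $O(\beta)$ and erases all earlier terms, so such errors do not accumulate. An inner iterate at clock $t$ is thus a convex combination of $u_1$ and earlier centres.

Centres of age less than $\frac12$ have total weight at most $\frac12$. Centres of age in $[\frac12,3]$ differ in angle from the present one by between $\frac12$ and $3\pi/2$. Their inner products with it are at most $\cos\frac12<0.878$. There are three cases.

- If $t\ge2$, then $u_1$ and the centres of age above 3 have total weight at most $e^{-1}$. The centres of intermediate age have weight above $0.13$.
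- If $0.9\le t\le2$, expand $u_1$ by (A5), regarding $i$ as the centre at clock 0. The term $-\lambda$ has nonpositive inner product with $c$, and the point 1 has weight at most $e^{-0.9}$. The centres of intermediate age have weight above $0.09$.
- If $t\le0.9$, use the same expansion. The point 1 has inner product at most $0.9$ with $c$. Together with the centres of intermediate age, it has weight at least $\frac12$.

In all cases $\langle u,c/a\rangle\le1-0.0109+O(\eta)\le0.99$.

### Part (e). Proof of (I)

Let the crossing land at clock $T$ and angle $\psi$. If $T\le2\tau$, all offsets involved are $O(\tau)$ and (R1) applies. Otherwise the new offsets are, up to a common sign,

$$E(v)=\psi-\pi/2-\varphi(T+v).$$

*The horizon.* Under (R1) we have $p=O(d)$. In all other cases $T\ge1-O(d)$. Inner rays have left by $T+O(\beta)$, by (A2). Outer rays have left by $(1+0.6\eta^2)/a$, by (A3). Hence $p\le\eta^2$. Since $\varphi$ has speed $O(1)$ for $1\le at\le1+\eta^2$, the variation of $E$ on $[-\delta,p]$ is $O(\eta^2)$.

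*Case (i): an outer ray landing with $X<0$.* Here $\psi-\pi/2=\arccos(aT\cos e)+O(\sqrt d)$, where $\arccos$ is read as 0 above 1.

If $aT\le1$, this arccosine lies between $\arccos(aT)$ and $\arccos(aT\cos\eta)$. These differ by at most $\eta$, and by $O(\eta^2)$ if $aT\le\frac12$. If $aT=1+z$ with $0<z\le\eta^2$, the arccosine is at most $\eta-z/(2\eta)$, while $\varphi(T)=b-O(z)$. In both situations,

$$-\tfrac34\eta-O(\sqrt d)\le E(0)\le\eta-b+O(\sqrt d).$$

Since $b\ge\beta/4$ and $E(v)-E(0)=O(\delta/\eta)=o(\beta)$, condition (I) holds.

*Case (ii): an inner ray issued at $t>2\tau$.* By (A2), $T=t+1+O(\beta)$ and $\psi=\varphi(t)+O(\beta)$. Since $\Phi$ decreases by $\pi/2$ over each unit interval, (A4) gives $|E|\le b+o(\eta)$. Condition (I) follows.

*Case (iii): an inner ray issued at $t\le2\tau$, or an outer ray landing with $X\ge0$.* Let $e'$ be the offset of the centre when the ray is issued. In the second situation, use the comparison ray of (R2), with $t=0$ and $e'=e$.

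Up to $o(\eta)$, the angle $\psi-\pi/2$ lies between $e'$ and 0, and $\varphi(T+v)=b$. Hence $|E|\le\frac34\eta+o(\eta)$, unless $b=\beta/4$ and $e'\le-\eta/2$.

In this remaining situation the turning phase began at an outer iterate, and the reset is not yet complete when the ray is issued. Therefore $t\le2\eta^2$, $e'\ge-\eta$, and $u=1+O(t/\tau+d)$. In (A2) we get $y=\beta(1+o(1))$ and, more precisely, $y\ge\beta(1+\eta/3)-O(\beta t/\tau)$. Consequently

$$aT\ge1,\qquad\psi-\pi/2\ge-\eta+0.8\beta .$$

By (A4), $\varphi(T+v)\le b-2v$ for $0\le v\le p$. Thus

$$-\eta+\beta/2+2v\le E(v)\le o(\eta).$$

For $-\delta\le v<0$, the change in $E$ is $o(\beta)$. Condition (I) follows, and the induction is complete. ∎

## Appendix B: Proof of Theorem 3

For bounded $\kappa$, steps $h=1$ suffice, so let $\kappa$ be large. With our normalization, the set $\{f\le f(x_0)\}$ has diameter at most $2\kappa$. On it $\|\nabla f\|\le\sqrt\kappa$, and $f$ varies by at most $\kappa/2$.

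A pass with parameter $\theta$ uses

$$\sigma=K^5\theta,\qquad\varepsilon=K^{18}\theta,\qquad H=\frac1{K\varepsilon^2}\le\frac{\Lambda}{K^{37}},\qquad\rho_0=H\varepsilon .$$

Use orthogonal coordinates $x=(s,u)$, with $s$ measured along $-q$ and $u\in\mathbb R^2$. A **slice** is a plane on which $s$ is constant. Write $\nabla f=(-\nu,G)$, so that a ray is $(s+h\nu,\,u-hG)$. A point is **slow** if $\|G\|\le\varepsilon$.

Given a number $m$, put $\phi=f+ms$. A point $y$ is **flat** if, in each direction of $s$, some segment from $y$ has $s$-length $\Lambda/20$, has slope $\|du/ds\|\le\theta$, and satisfies $\phi\le\phi(y)+\theta^2|s-s_y|$. Differentiating along these segments gives

$$|\nu-m|\le\theta\|G\|+\theta^2 .\tag{B1}$$

In Parts (a) and (b) the analysis assumes the following condition. The rule does not need to know whether it holds.

> **(F)** There are $m\in[\frac15,2]$ with $|m-\|q\||\le\theta$, and a number $\phi_0$, such that for every iterate of the window:
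>
> - all points within $\Lambda/20$ of it in $s$ and $\Lambda\theta/K$ in $u$ are flat;
> - the iterate satisfies $\phi\ge\phi_0-\Lambda\theta^2$;
> - its slice contains a point within distance $\Lambda\theta/K$ at which $\phi\le\phi_0+\Lambda\theta^2$.

### Part (a). Searches

A **search** of radius $\rho\in[\sigma/2,\rho_0]$ starts at a point $x^\circ=(s^\circ,u^\circ)$, and stops as soon as an iterate is slow. Let $D^*$ be the largest decrease of $f$ available in the slice of $x^\circ$ within distance $\rho$.

Since $m$ is unknown, the search uses a substitute $\psi$ for $\phi-\phi(x^\circ)$. Put $\psi(x^\circ)=0$, and along the ray from an iterate $x$ put

$$\psi(x_h)=\psi(x)+f(x_h)-f(x)+\bar\nu\nu h,$$

where $\bar\nu$ is the point of $[0,2]$ nearest to $\nu$. This function is convex in $h$ and initially decreasing. Since $\bar\nu\nu\ge0$, a step that does not increase $\psi$ is a descent step. At an iterate that is not slow, (B1) gives

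$$\Big|\frac d{dh}(\psi-\phi)\Big|=|\bar\nu-m|\,|\nu|\le8\theta\|G\|.\tag{B2}$$

The search tries the target decreases $D=2^j\sigma\rho$ for $j=\lceil\log_2(\sqrt\kappa/\sigma)\rceil,\dots,1,0$. For each $D$ it starts from the set $\mathcal P\subset\mathbb R^4$ of lines

$$z(s)=z_0+(s-s^\circ)b,\qquad\|z_0-u^\circ\|\le2\rho,\quad\|b\|\le2\theta,$$

and repeats the following iteration, with $z$ the centroid of $\mathcal P$.

> **1** Along the current ray write $w(h):=z(s_h)-u_h=w(0)-hV$, where $V=-G-\nu b$. Let $h_*$ minimize $\|w(h)\|$ over $h\ge0$, and call $a:=\|w(h_*)\|$ the **miss** of the ray. Put $h_1=h_*+a/(K\|V\|)$, and let $h_2$ minimize $\psi$ on $[0,h_1]$.
>
> **2** If $[0,h_2]$ contains a slow point, move there and stop. Otherwise, if $\psi(x_{h_2})\le-D/K^2$, move to $x_{h_2}$ and stop (**Case 1**).
>
> **3** Test whether $-\langle G(x_h),w(h)\rangle\ge D/2$ on $[0,h_1]$. If $h_2<h_1$, also test whether $-\langle G(x_{h_2}),w(h_*)\rangle\ge D/2$. At fixed points of the ray these are linear inequalities in $(z_0,b)$. If one fails, cut $\mathcal P$ by it.
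>
> **4** If none fails, move to a point of $[0,h_2]$ whose ray has miss at most $a/2$.

The value $D$ is rejected when $\mathcal P$ has no volume, or after $C_0\log\kappa$ cuts, where $C_0$ is a large constant. If every $D$ is rejected, the search ends in **Case 2**.

**Lemma 1.** *Under (F), step 4 is always possible. A search makes at most $K$ steps, each with $h\|G\|=O(K\rho)$ and with $h$ and $|h\nu|$ of order $O(K\rho/\varepsilon)$. Between any two of its iterates, $\phi$ rises by at most $O(\theta K^2\rho)$. In Case 1, $\phi$ falls by at least $\max(D^*,\sigma\rho)/(4K^2)$. In Case 2, $D^*<\sigma\rho$.*

**Proof.** *Step 4 is possible.* Put $\zeta=\theta/\varepsilon=K^{-18}$, and let $V(h)$ be the vector $V$ formed at $x_h$. No point of $[0,h_2]$ is slow. By (B1), $V(h)$ is therefore within angle $O(\zeta)$ of $-G(x_h)$ there.

Measure angles continuously from $V(0)$. Let $\omega(h)\in(0,\pi)$ be the angle of $w(h)$, and $\omega'(h)$ that of $V(h)$. The first test gives $a>0$ and $|\omega-\omega'|\le\pi/2+O(\zeta)$. Hence $\omega(h_*)=\pi/2+O(\zeta)$, and $\omega$ increases to $\omega(h_1)=\pi/2+O(1/K)$. From (B1) and (B2),

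$$\frac{d\psi}{dh}=-\|G(x_h)\|\,\|G(x)\|\,\big(\cos\omega'(h)+O(\zeta)\big).\tag{B3}$$

If $\omega'=\omega$ somewhere on $[0,h_2]$, the ray from that point has miss zero. Otherwise $\omega'<\omega$ throughout, and there are two possibilities.

Suppose that $h_2<h_1$. Then (B3) gives $\omega'(h_2)=\pm\pi/2+O(\zeta)$, and the second test forces the plus sign. Thus $\omega-\omega'=O(1/K)$ and $\|w\|\le1.1a$ at $h_2$. The miss there is below $a/2$.

Suppose that $h_2=h_1$. Again $\|w\|\le1.1a$, so the miss is below $a/2$ if $\omega'\ge70^\circ$. If $\omega'<70^\circ$, then $\cos\omega'>0.3$, and the first test gives $\|G(x_{h_1})\|\ge D/(2.2a)$. By convexity and (B3), $\psi(x_{h_1})\le-D/(12K)$. The search would then have stopped in step 2.

*The number and size of the steps.* A step multiplies $\|w\|$ by at most $1+1/K$. A change of line adds $O(\rho)$, as long as $\theta|s-s^\circ|\le\rho$. Inductively, $\|w\|=O(K\rho)$ during the first $K$ iterations, and the stated bounds on each step hold. In particular $|s-s^\circ|\le S$ for some $S=O(K^2\rho/\varepsilon)$, so that $\theta S=o(\rho)$.

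A line that passes the test at $h_*$ has miss at least $\kappa^{-O(1)}$. It therefore survives $O(\log\kappa)$ steps. The whole search has $O(\log^3\kappa)<K$ iterations. By (B2), $\psi$ differs from $\phi-\phi(x^\circ)$ by $O(\theta K^2\rho)=O(D/K^3)$.

*The cuts.* Call a line deep if $\phi\le\phi(x^\circ)-0.8D$ on it for $|s-s^\circ|\le S$. The gradient inequality at a tested point, where $\psi>-D/K^2$, shows that deep lines satisfy the first test. They also satisfy the second: $d\psi/dh=0$ at $h_2$, so by (B2) the additional term $\langle\nabla\phi(x_{h_2}),x_{h_*}-x_{h_2}\rangle$ is $O(\theta K\rho)$.

Suppose that $D^*\ge D$. From a point attaining $D^*$, follow a flat segment backwards by $S$, and then another forwards by $2S$. The second segment lies on a line with $\|b\|\le\theta$ and $\|z_0-u^\circ\|\le1.5\rho$, and on it $\phi\le\phi(x^\circ)-0.9D$. The deep lines thus contain a ball of radius $\kappa^{-O(1)}$. By Grünbaum's theorem, $D$ cannot be rejected.

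This proves the assertion for Case 2. In Case 1 we have $D^*\le2D$, either because $2D$ was rejected or because $D\ge\rho\sqrt\kappa$. Moreover $\phi$ has fallen by at least $D/(2K^2)$. ∎

**Lemma 2.** *Assume (F), and let $\rho\le R\le\Lambda\theta/K$. Let $c$ be a flat point such that the current iterate satisfies $\|u-u_c\|\le R$ and $\theta|s-s_c|\le R$. If the next $\lceil K^{10}R/\rho\rceil$ searches have radius $\rho$ and end in Case 1, then one of their iterates satisfies*

$$\phi(x)<\phi(c)-2\sigma\big(\|u-u_c\|+\theta|s-s_c|+R\big).\tag{B4}$$

**Proof.** Suppose not. By Lemma 1, $\sum h_i$ and the total variation of $s$ are $O(K^{12}R/\varepsilon)=O(R/(K\sigma))$. Thus $\theta|s_i-s_c|\le2R$.

Let $c_i$ be the point of the flat segments of $c$ in the slice of $x_i$, and put $d_i=\|x_i-c_i\|$. By convexity and the failure of (B4),

$$\langle G_i,u_i-u_{c_i}\rangle\ge\phi(x_i)-\phi(c_i)\ge-3\sigma(d_i+5R).$$

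Therefore

$$d_{i+1}\le\big(d_i^2+6\sigma h_i(d_i+5R)+h_i^2\|G_i\|^2\big)^{1/2}+\theta|s_{i+1}-s_i| .$$

Since $\sum h_i^2\|G_i\|^2=O(K^{13}R^2)$, it follows that $d_i+5R\le Y:=K^7R$ for all $i$.

Put $y=\phi(x^\circ)-\phi(c)-\theta Y$ at the start of a search. If $y>0$, convexity gives $D^*\ge y\rho/Y$. The search then multiplies $y$ by at most $1-\rho/(4K^2Y)$. Initially $y\le\kappa^{O(1)}$, so $y\le\sigma Y$ after half of the searches.

The other half lower $\phi$ by at least $\sigma K^8R/9>4\sigma Y$. Then (B4) holds, a contradiction. ∎

### Part (b). Passes

A pass repeats the following. Search with radius $\rho_0$, keeping the radius after Case 1 and halving it after Case 2, until a slow point is reached. Then take one **long step** $h=H$, and start again with radius $\rho_0$.

The pass is **abandoned** if an instruction cannot be carried out by a descent step, or if a search exceeds $K$ iterations. It is also abandoned before it would exceed $K^{34}\Lambda/H$ steps, or make a step that violates

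$$h\le K^2H,\qquad h\|\nabla f(x)-q\|\le K^2\rho_0 .\tag{B5}$$

**Lemma 3.** *Under (F), the pass is not abandoned.*

**Proof.** Condition (B5) follows from Lemma 1 and (B1).

*The long step.* Let $x$ be slow, and put $E(y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The function $\sqrt{2E}$ is 1-Lipschitz. Let $y$ be the point of the forward flat segment of $x$ in the slice of $x_H$. By (B1), $E(y)\le H\varepsilon^2$ and $\|x_H-y\|\le2H\varepsilon$. Hence

$$E(x_H)\le2H\varepsilon^2+4H^2\varepsilon^2\le H/36\le H\|\nabla f(x)\|^2,$$

so the long step is a descent step.

*Radii below $\rho_0$.* Suppose that a search of radius $2\rho$, started at $c$, ends in Case 2. By convexity, $\phi\ge\phi(c)-\sigma(\|u-u_c\|+2\rho)$ on the slice of $c$. Moving an iterate to that slice along a flat segment shows that (B4) cannot hold with $R\ge2\rho$. By Lemma 2 with $R=O(K^2\rho)$, there are $O(K^{12})$ searches of radius $\rho$.

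Since $D^*\ge\rho\|G\|-\rho^2/2$, Case 2 is impossible at a radius $\rho\le\sigma$ from a point that is not slow. Hence there are at most $K^{13}$ searches of radius below $\rho_0$ between long steps.

*Radius $\rho_0$.* Each Case 1 at this radius lowers $\phi$ by at least $g:=\sigma\rho_0/(4K^2)$. Before the first slow point, apply Lemma 2 with $R=\Lambda\theta/K$ and the point supplied by (F). Together with the lower bound in (F), this allows $O(\Lambda/H)$ such searches. By convexity and (F), the first slow point has $\phi\le\phi_0+\Lambda\theta^2+\varepsilon\Lambda\theta/K$.

Let $c,c'$ be consecutive starting points of long steps, with $j$ occurrences of Case 1 at radius $\rho_0$ between them. Then

$$\phi(c')\le\phi(c)+K^{16}\varepsilon\rho_0-(j-\lceil K^{10}\rceil)_+\,g .$$

For $j\ge\lceil K^{10}\rceil$ this follows from Lemma 2 with $R=\rho_0$. It then also holds when $c'$ is the last iterate reached by a complete step. For smaller $j$, the point $c'$ is within $O(K^{15}\rho_0)$ of a flat segment of $c$, and the inequality follows by convexity because $c'$ is slow.

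There are at most $\Lambda/H$ complete long steps. Summing these inequalities and using (F) gives $O(K^{31}\Lambda/H)$ searches in all. Hence there are fewer than $K^{34}\Lambda/H$ steps. ∎

### Part (c). Condition (F)

Let $\gamma$ solve $\dot\gamma=-\nabla f(\gamma)$, and put $g(t)=\nabla f(\gamma(t))$. Two such flows never move apart, and $e^{t/\kappa}\|g(t)\|$ is nonincreasing [3]. By convexity, for every $y$ the quantity

$$\|\gamma(t)-y\|^2+2t\big(f(\gamma(t))-f(y)\big)+t^2\|g(t)\|^2$$

is nonincreasing. The same holds along steps $h=1$, at integer $t$, by the standard inequalities $\|g_+\|\le\|g\|$ and $f(x)-f(x_+)\ge\frac12(\|g\|^2+\|g_+\|^2)$. In both cases it follows that

$$\|g(t)\|^2\le\|\nabla f(y)\|^2+\frac{\|\gamma(0)-y\|^2}{t^2},\qquad t\|g(t)\|\le\|\gamma(0)-\gamma(t)\|.\tag{B6}$$

For the flow, put $v=\gamma(0)-\gamma(t)$ and $I=\int_0^t\|g\|^2$. Then $\langle g(0),v\rangle\ge I$, $\|v\|^2\le tI$ and $I\ge t\|g(t)\|^2$. Therefore

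$$\|v-tg(0)\|^2\le t^2\big(\|g(0)\|^2-\|g(t)\|^2\big).\tag{B7}$$

Let $\gamma_k$ be the flow that starts from $X_k$ at time $k\Lambda$. Let $\Lambda e_k$ be the largest value of $\|x(t)-\gamma_k(t)\|$ in window $k$. For $k\ge2$ write $\Gamma=\gamma_{k-2}$, and put

$$y_-=\Gamma((k-1)\Lambda),\qquad y_+=\Gamma((k+2)\Lambda),\qquad p=\nabla f(y_-),\qquad m_k=\|p\|,$$

$$\delta_k=m_k^2-\|\nabla f(\Gamma((k+3)\Lambda))\|^2,\qquad\theta_k=\sqrt{\delta_k}+e_{k-2}+e_{k-1}+e_k .$$

By (B7), $\Gamma(t)=y_--(t-(k-1)\Lambda)p+O(\Lambda\theta_k)$ for $(k-1)\Lambda\le t\le(k+3)\Lambda$. The same holds for $x(t)$ in windows $k-1$ and $k$, and for $\gamma_k$ in window $k$. Hence $q=p+O(\theta_k)$.

Applying (B7) from $y_+$ gives $\nabla f(y_+)=p+O(\theta_k)$. Comparing norms then gives $\langle\nabla f(y_+)-p,p\rangle=O(\theta_k^2)$. Now use the monotonicity of $\nabla f$ against $y_-$ and $y_+$. At the points $x(t)$ and $\gamma_k(t)$ of window $k$, the vector $\xi=\nabla f-p$ satisfies

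$$|\langle\xi,p\rangle|=O\big(\theta_k(\|\xi\|+\theta_k)\big).\tag{B8}$$

**Lemma 4.** *If $m_k\le2$, then (F) holds for every pass of window $k$ with $\theta\ge K^2\theta_k$.*

**Proof.** Take $m=m_k$ and $\phi_0=\phi(y_-)$. Since $\|q\|>\frac14$, we have $m\ge\frac15$. At $y_\pm$, the gradient of $\phi$ has $u$-component $O(\theta_k)$ and $s$-component $O(\theta_k^2)$.

A point $y$ of the region in (F) differs from $y_\pm$ by between $\Lambda/10$ and $5\Lambda$ in $s$, and by $O(\Lambda\theta/K)$ in $u$. Thus

$$\phi(y_\pm)-\phi(y)\le\langle\nabla\phi(y_\pm),y_\pm-y\rangle\le\Lambda\theta^2/10 .$$

The segments from $y$ towards $y_\pm$ show that $y$ is flat, and the lower bound in (F) follows as well. In the same way, $\phi(y_+)\le\phi_0+\Lambda\theta^2$. The segment $[y_-,y_+]$ therefore supplies the required point in each slice. ∎

### Part (d). Counting the steps

Consider the windows executed before the rule stops, up to at most $\lceil20\kappa/\Lambda\rceil$ of them. All sums below run over these windows.

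**Lemma 5.** *We have $\sum e_k^2=O(1/K)$, $\sum\theta_k^2=O(1)$, and $m_k\le2$.*

**Proof.** Consider the step from $x_i$, which starts at time $t_i$ with gradient $g_i$. With $g=\nabla f(\gamma_k(t))$, cocoercivity gives

$$\frac12\frac d{dt}\|x(t)-\gamma_k(t)\|^2\le-\|g_i-g\|^2+(t-t_i)\langle g_i-g,g_i\rangle .$$

Steps outside the passes have $h_i\le1$, so the right side is at most $\|g_i\|^2/4$. Such steps contribute at most $f(X_k)-f(X_{k+1})$ to $\Lambda^2e_k^2$.

For the steps of the passes, put $\xi_i=g_i-p$ and $\xi=g-p$. By (B8), the right side is at most

$$O\big((t-t_i)(\|\xi_i\|+\theta_k)(\|\xi_i\|+\theta_k+\|\xi\|)\big).$$

From (B6) with $y=\Gamma(k\Lambda)$, together with (B8), we get $\|\xi\|=O(\Lambda\theta_k/(t-k\Lambda))$.

Put $Q=\sum h_i^2(\|\xi_i\|+\theta_k)^2$, summed over these steps. The factor $(t-t_i)(\|\xi_i\|+\theta_k)$ is at most $\sqrt Q$, and also at most $(t-k\Lambda)\kappa^{O(1)}$. After integration, these steps contribute

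$$O\big(Q+\Lambda\theta_k(1+\sqrt Q\log\kappa)\big)\le K^2(Q+1)+\Lambda^2\theta_k^2/K .$$

Whether or not (F) holds, (B5) and the limit on the number of steps give $Q=O(K^{38}\Lambda+\Lambda^2\theta_k^2/K^{35})$. Altogether,

$$e_k^2\le\frac{K^{41}}\Lambda+\frac{2\theta_k^2}K+\frac{f(X_k)-f(X_{k+1})}{\Lambda^2},\tag{B9}$$

where only the last term is needed for $k=0,1$.

Put $\mathcal E=\sum e_k^2$. By (B6), $m_k^2\le1+O(\mathcal E)$ for $2\le k\le6$. Also, whenever $X_{k+3}$ is defined,

$$m_{k+5}^2\le m_k^2-\delta_k+(e_{k-2}+\dots+e_{k+2})^2 .\tag{B10}$$

Telescope (B10), using $\delta_k\le m_k^2$ at the last indices. This gives $m_k^2\le1+O(\mathcal E)$ for all $k$, and $\sum\theta_k^2=O(1+\mathcal E)$. Summing (B9) now gives $\mathcal E=O((1+\mathcal E)/K)$, and the lemma follows. ∎

Since $m_k^2-\delta_k\le e^{-8\Lambda/\kappa}m_k^2$, inequality (B10) gives $m_k<\frac18$ at $k=\lceil20\kappa/\Lambda\rceil$. As $\|q\|\le m_k+e_{k-1}+2e_{k-2}$, the rule stops no later than this.

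Suppose that it stops at window $k$, and put $y=\gamma_{k-1}(k\Lambda)$. Then $\|X_k-y\|\le\Lambda e_{k-1}$, and $\|\nabla f(y)\|\le\frac14+e_{k-1}$ by (B6). By (B6) again, the final $\Lambda$ steps end at a point with $\|\nabla f\|\le\frac12$.

A pass has at most $K^{71}\Lambda\theta^2$ steps. By Lemmas 3 and 4, the first pass with $\theta\ge K^2\theta_k$ completes its window. If there is no such pass, then $\theta_k\ge K^{-22}/2$, and the remaining steps number $O(K^{44}\Lambda\theta_k^2)$. Window $k\ge2$ therefore takes $O(K^{75}(1+\Lambda\theta_k^2))$ steps. By Lemma 5, the total is $O(K^{75}\Lambda)=O(K^{96}\sqrt\kappa)$.

Finally, in the original scaling, $j$ repetitions give

$$\Delta\le4^{-j}\,\frac{\|\nabla f(x_0)\|^2}{2\mu}\le\kappa\,4^{-j}\,(f(x_0)-f_{\min}).\qquad∎$$
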